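\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\IM}{\operatorname{im}}
\newcommand{\SPAN}{\operatorname{span}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Notation}{Notation}

\begin{document}

\title{A Short Proof of Moment Matching by Nice Selections for Linear Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth showed that a linear switched system (LSS) keeps the Markov parameters indexed by a nice selection when it is reduced by the associated projection. The selection may consist of columns, of rows or, under a rank condition, of both. In this paper, all three cases are proved at once by multiplying out one matrix product, with no auxiliary lemma, induction or duality argument. Short proofs are also given of two companion results: the selections attached to a sequence of modes determine the output along that sequence, and a minimal LSS has nice selections of every dimension up to its order.
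\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} linear switched system (LSS) consists of finitely many linear systems that share one state vector, together with an external signal that decides which of them is active. Its input-output map is encoded by its Markov parameters, which are matrices indexed by words in the modes. Moment matching seeks an LSS with fewer states that retains prescribed entries of these matrices.

Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth \cite{source} prescribe the entries by \emph{nice selections}, that is, by sets of indices closed under taking prefixes or suffixes. Their main theorem says that the associated projection retains those entries. It has a column version, a row version, and a two sided version that requires a rank condition \cite[Theorems 6--8]{source}.

\textbf{Contribution of the paper}
We prove the three versions by a single argument, under the original hypotheses (Theorem~\ref{thm:main}). A Markov parameter of the reduced LSS is the original matrix product with a projector $I-E$ inserted between consecutive factors. When this is multiplied out, one term is the original product. For a prescribed entry, every other term is zero, because its rightmost $E$ meets a selected column or its leftmost $E$ meets a selected row.

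The results on $N$ and $2N$-partial realizations \cite[Theorems 2--4]{source} are special cases. We also treat the two other theorems proved in \cite{source}. Equality of outputs along a sequence of modes \cite[Theorem 9]{source} is obtained from a chain of invariant subspaces, in place of convolution formulas and Taylor series. The existence of nice selections for a minimal LSS \cite[Theorem 5]{source} is obtained without ordering the words.

\textbf{Motivation}
The known proof is elementary, but it has three stages. An induction shows that the selected reachability vectors can be recovered from the reduced ones. A dual argument does the same for the observability rows. The two resulting identities are then multiplied, using the biorthogonality of the projection matrices. The proof below needs neither identity and has no step that combines them. The passage from one side to two sides costs only a comparison of word lengths.

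\textbf{Related work}
Theorem numbers and comparisons refer to the arXiv text \cite{source}; see also the journal article \cite{journal}. For linear systems, moment matching by projection goes back to \cite{villemagne}, and inductive proofs can be found in \cite{grimme,freund}. The shortest earlier arguments known to us work directly with the projector. They include that of Strako\v{s} \cite{strakos}, based on the Vorobyev moment problem, and a three-line proof for one Hermitian matrix and an orthogonal projector \cite[Theorem 2]{bonilla}. Both concern a single matrix, and both first identify the Krylov vectors of its compression. The inductive proof was carried over to parameter-varying systems in \cite{lpv}.

The closest work is \cite[Claim 1]{cdc}. The product with inserted projectors appears there in the one sided case, and the projectors are removed by induction. Our change is to expand this product in the complementary projector. Such expansions are familiar from work on Szeg\H{o} limit theorems, cf.\ \cite{laptev}, and we claim only their use for the present theorem. The companion proofs also rest on standard ideas: invariant subspaces along a switching sequence \cite{sun,tanwani}, and the growth of a prefix-closed basis for a rational series \cite{berstel}.

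\textbf{Outline}
Sections~\ref{sec:prelim}--\ref{sec:markov} contain the definitions. Section~\ref{sec:nice} proves the main theorem and the result on sequences of modes. Section~\ref{sec:example} illustrates the expansion, and the Appendix treats the existence of nice selections.

\section{Preliminaries: notation and terminology}
\label{sec:prelim}

Let $Q=\{1,\dots,D\}$. We write $Q^*$ for the set of finite words over $Q$, $\varepsilon$ for the empty word, $|z|$ for the length of a word $z$, and $Q^{\le N}$ for the set of words of length at most $N$. If $z=wv$, then $w$ is a \emph{prefix} and $v$ is a \emph{suffix} of $z$; either may be empty. The set of all words $q_1^{a_1}\cdots q_k^{a_k}$ with integers $a_1,\dots,a_k\ge0$ is written $q_1^*\cdots q_k^*$.

The identity matrix is $I$. Given square matrices $A_q$, $q\in Q$, put $A_\varepsilon=I$ and $A_{q_1\cdots q_k}=A_{q_k}\cdots A_{q_1}$. Thus $A_{wv}=A_vA_w$.

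\section{Linear switched systems}
\label{sec:lss}

\begin{Definition}[LSS]
An LSS $\Sigma$ of order $n\ge0$ is given by
\begin{align*}
\dot x(t)&=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)=x_0,\\
y(t)&=C_{\sigma(t)}x(t),
\end{align*}
with $A_q\in\mathbb{R}^{n\times n}$, $B_q\in\mathbb{R}^{n\times m}$ and $C_q\in\mathbb{R}^{p\times n}$ for $q\in Q$.
\end{Definition}

Here $u$ is locally integrable, the switching signal $\sigma$ is piecewise constant and left-continuous, and $x$ is the unique absolutely continuous solution. The map $f:(u,\sigma)\mapsto y$ is the \emph{input-output map} of $\Sigma$. We call $\Sigma$ \emph{minimal} if no LSS of lower order has the same input-output map.

Throughout, $\bar\Sigma$ denotes a second LSS with the same $Q$, $m$ and $p$, and all its data carry a bar.

\begin{Notation}
For $P\in\mathbb{R}^{n\times r}$ and $L\in\mathbb{R}^{r\times n}$, let $\Sigma[P,L]$ be the LSS of order $r$ with
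\[
\bar A_q=LA_qP,\quad \bar B_q=LB_q,\quad \bar C_q=C_qP,\quad \bar x_0=Lx_0 .
\]
\end{Notation}

\section{Background on Markov parameters and nice selections}
\label{sec:markov}

Let $\mathcal I=Q\times\{1,\dots,p\}$ and $\mathcal J=\{0\}\cup(Q\times\{1,\dots,m\})$. Let $c_{(q,l)}$ be the $l$th row of $C_q$, let $b_{(q,l)}$ be the $l$th column of $B_q$, and let $b_0=x_0$. The \emph{Markov parameter} of $f$ at $z=q_1\cdots q_k$ has the entries
\[
M_{ij}(z)=c_iA_zb_j,\qquad i\in\mathcal I,\ j\in\mathcal J .
\]
In \cite{source} these numbers are introduced as the mixed derivatives $\partial_{t_1}\cdots\partial_{t_k}$ at zero of the kernels $c_ie^{A_{q_k}t_k}\cdots e^{A_{q_1}t_1}b_j$ of $f$, which gives the same values.

\begin{Definition}[Nice selections]
A set $\beta\subseteq Q^*\times\mathcal J$ is a nice column selection if $(w,j)\in\beta$ implies $(w',j)\in\beta$ for all prefixes $w'$ of $w$. A set $\alpha\subseteq Q^*\times\mathcal I$ is a nice row selection if $(v,i)\in\alpha$ implies $(v',i)\in\alpha$ for all suffixes $v'$ of $v$. Both may be infinite. The associated subspaces of $\mathbb{R}^n$ are
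\begin{align*}
\mathscr R_\beta&=\SPAN\{A_wb_j\mid (w,j)\in\beta\},\\
\mathscr O_\alpha&=\{x\mid c_iA_vx=0\text{ for all }(v,i)\in\alpha\}.
\end{align*}
\end{Definition}

\begin{Definition}[Partial realizations]
The LSS $\bar\Sigma$ is
\begin{enumerate}
\item a $\beta$-partial realization of $f$ if $\bar M_{ij}(w)=M_{ij}(w)$ for all $(w,j)\in\beta$ and $i\in\mathcal I$;
\item an $\alpha$-partial realization of $f$ if $\bar M_{ij}(v)=M_{ij}(v)$ for all $(v,i)\in\alpha$ and $j\in\mathcal J$;
\item an $(\alpha,\beta)$-partial realization of $f$ if $\bar M_{ij}(wv)=M_{ij}(wv)$ for all $(w,j)\in\beta$ and $(v,i)\in\alpha$.
\end{enumerate}
\end{Definition}

These are \cite[Definitions 7--9]{source}, with $x_0$ counted as one more column. In the third item, \cite{source} prints the word $vw$ against the matrix $A_{wv}$. We use $wv$, as the proof there does, and we let the modes in $i$ and $j$ be independent.

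\section{Model reduction by nice selections}
\label{sec:nice}

\subsection{Matching of Markov parameters}

We now state and prove the main theorem.

\begin{Theorem}[{\cite[Theorems 6--8]{source}}]
\label{thm:main}
Let $\Sigma$ be an LSS with input-output map $f$, let $\beta$ be a nice column selection, and let $\alpha$ be a nice row selection. Let $V$ have full column rank with $\IM V=\mathscr R_\beta$, and let $W$ have full row rank with $\ker W=\mathscr O_\alpha$.
\begin{enumerate}
\item[(a)] For every left inverse $V^{-1}$ of $V$, the LSS $\Sigma[V,V^{-1}]$ is a $\beta$-partial realization of $f$.
\item[(b)] For every right inverse $W^{-1}$ of $W$, the LSS $\Sigma[W^{-1},W]$ is an $\alpha$-partial realization of $f$.
\item[(c)] If $WV$ is square and invertible, then $\Sigma[V(WV)^{-1},W]$ is a $\beta$-, an $\alpha$- and an $(\alpha,\beta)$-partial realization of $f$.
\end{enumerate}
\end{Theorem}

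\begin{proof}
Write the reduced LSS as $\Sigma[P,L]$ and put $E=I-PL$. Substitution gives $EV=0$ in (a) and (c), and $WE=0$ in (b) and (c). Hence
\begin{align}
EA_wb_j&=0\quad\text{for }(w,j)\in\beta,\ \text{in (a) and (c)},\label{eq:col}\\
c_iA_vE&=0\quad\text{for }(v,i)\in\alpha,\ \text{in (b) and (c)}.\label{eq:row}
\end{align}
For $z=q_1\cdots q_k$, $k\ge0$, multiply out
\begin{equation}
\label{eq:expand}
\bar M_{ij}(z)=c_i(I-E)A_{q_k}(I-E)\cdots A_{q_1}(I-E)b_j .
\end{equation}
The term without $E$ is $M_{ij}(z)$. Up to sign, any other term begins with $c_iA_{v'}E$ and ends with $EA_{w'}b_j$, possibly with the same $E$. Here $w'$ is a prefix of $z$, $v'$ is a suffix of $z$, and $|w'|+|v'|\le|z|$.

If $(z,j)\in\beta$, then $(w',j)\in\beta$ and the term is zero by \eqref{eq:col}. If $(z,i)\in\alpha$, then $(v',i)\in\alpha$ and it is zero by \eqref{eq:row}. If $z=wv$ with $(w,j)\in\beta$ and $(v,i)\in\alpha$, then $|w'|\le|w|$ or $|v'|\le|v|$. So $(w',j)\in\beta$ or $(v',i)\in\alpha$, and in case (c) the term is again zero.
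\end{proof}

\begin{Remark}
\label{rem:extra}
The last step also applies to $z=wqv$ with $q\in Q$, since $|w'|+|v'|\le|w|+|v|+1$ still forces $|w'|\le|w|$ or $|v'|\le|v|$. Thus $M_{ij}(wqv)$ is matched in case (c) as well. This is the additional moment familiar from the linear case.
\end{Remark}

An \emph{$N$-partial realization} of $f$ is an LSS with $\bar M(z)=M(z)$ for all $z\in Q^{\le N}$. The next statement contains \cite[Theorems 2--4]{source}, where the two sided bound is $2N$.

\begin{Corollary}
\label{cor:N}
In Theorem~\ref{thm:main}, take $\beta=Q^{\le N}\times\mathcal J$ and $\alpha=Q^{\le N}\times\mathcal I$. Then the LSSs in (a) and (b) are $N$-partial realizations of $f$. If $WV$ is square and invertible, the LSS in (c) is a $(2N+1)$-partial realization of $f$.
\end{Corollary}

\begin{proof}
The first claim restates (a) and (b). A word of length at most $2N+1$ has the form $wv$ or $wqv$ with $w,v\in Q^{\le N}$, so the second follows from (c) and Remark~\ref{rem:extra}.
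\end{proof}

\subsection{Matching of outputs along a sequence of modes}

For $\upsilon=q_1\cdots q_k$, $k\ge1$, put $\mathcal L=q_1^*\cdots q_k^*$ and
\begin{align*}
\beta_\upsilon={}&\{(w,(q,l))\mid qw\in\mathcal L,\ 1\le l\le m\}\\
&\cup\{(w,0)\mid w\in\mathcal L\},\\
\alpha_\upsilon={}&\{(v,(q,l))\mid vq\in\mathcal L,\ 1\le l\le p\}.
\end{align*}
These selections are nice, because $\mathcal L$ contains all prefixes and suffixes of its words. In the next theorem, $\bar\Sigma$ need not come from a projection.

\begin{Theorem}[{\cite[Theorem 9]{source}}]
\label{thm:output}
Let $\Sigma$ have input-output map $f$, and let $\bar\Sigma$ be a $\beta_\upsilon$-partial or an $\alpha_\upsilon$-partial realization of $f$. Let $0=T_0<\dots<T_k$, $\sigma(0)=q_1$, and $\sigma=q_h$ on $(T_{h-1},T_h]$ for $h=1,\dots,k$. Then, for every input $u$, the outputs of $\Sigma$ and $\bar\Sigma$ agree on $[0,T_k]$.
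\end{Theorem}

\begin{proof}
The difference $y-\bar y$ is the output of the LSS with state $\hat x=(x,\bar x)$, initial state $\hat x_0=(x_0,\bar x_0)$ and matrices
\[
\hat A_q=\begin{bmatrix}A_q&0\\0&\bar A_q\end{bmatrix},\quad
\hat B_q=\begin{bmatrix}B_q\\ \bar B_q\end{bmatrix},\quad
\hat C_q=\begin{bmatrix}C_q&-\bar C_q\end{bmatrix}.
\]
Since $\mathcal L$ is closed under prefixes and suffixes, either hypothesis gives
\begin{equation}
\label{eq:zero}
\begin{aligned}
\hat C_q\hat A_v\hat x_0&=0&&\text{if }vq\in\mathcal L,\\
\hat C_q\hat A_v\hat B_{q'}&=0&&\text{if }q'vq\in\mathcal L .
\end{aligned}
\end{equation}
Put $\mathcal L_h=q_h^*\cdots q_k^*$ and define $K_1\subseteq\dots\subseteq K_k$ by
\[
K_h=\bigcap_{v\in Q^*,\ q\in Q,\ vq\in\mathcal L_h}\ker(\hat C_q\hat A_v).
\]
If $vq\in\mathcal L_h$, then $q_hvq\in\mathcal L_h\subseteq\mathcal L$. Hence $\hat A_{q_h}K_h\subseteq K_h$ and, by \eqref{eq:zero}, $\IM\hat B_{q_h}\subseteq K_h$. The state equation of mode $q_h$ therefore restricts to $K_h$, and by uniqueness a solution that starts in $K_h$ stays there.

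By \eqref{eq:zero}, $\hat x_0\in K_1$. As the subspaces increase, $\hat x(t)\in K_h$ on $[T_{h-1},T_h]$ for $h=1,\dots,k$ in turn. Finally $q_h\in\mathcal L_h$, so $\hat C_{q_h}$ vanishes on $K_h$. Thus $y-\bar y=0$ on $[0,T_k]$.
\end{proof}

\subsection{Choice of the reduced order}

For a minimal LSS, parts (a) and (b) of Theorem~\ref{thm:main} can produce any order up to $n$.

\begin{Theorem}[{\cite[Theorem 5]{source}}]
\label{thm:exist}
Let $\Sigma$ be minimal of order $n$, and let $0\le r\le n$. There are a nice column selection $\beta$ and a nice row selection $\alpha$, with $r$ elements each, such that $\dim\mathscr R_\beta=r$ and $\dim\mathscr O_\alpha=n-r$.
\end{Theorem}

The proof is given in the Appendix.

\section{Numerical example}
\label{sec:example}

A small example shows which terms of \eqref{eq:expand} can survive. Let $Q=\{1,2\}$, $x_0=0$, $B_1=B_2=b=[\,1\ \ 0\,]^{\mathrm T}$, $C_1=C_2=c=[\,1\ \ 1\,]$ and
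\[
A_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
For $N=0$ we may take $V=b$ and $W=c$. Then $WV=1$, $E=I-bc$, and the two sided reduction has $\bar A_1=1$ and $\bar A_2=0$.

For a word of length at most one, every $E$ in the expansion is adjacent to $b$ or to $c$. Since $Eb=0$ and $cE=0$, the Markov parameter is matched. For $z=12$, six of the eight terms vanish in the same way, which leaves
\[
\bar c\bar A_2\bar A_1\bar b=cA_2A_1b-cA_2EA_1b=1-1=0 .
\]
The original value is $1$. Hence $2N+1$ cannot in general be replaced by $2N+2$ in Corollary~\ref{cor:N}.

\section{Conclusion}

The column, row and two sided moment matching theorems of \cite{source} have been derived, under their original hypotheses, from the single expansion \eqref{eq:expand}. The projection enters only through \eqref{eq:col} and \eqref{eq:row}. The same proof therefore gives all three matching properties for any $P$ and $L$ such that $I-PL$ vanishes on $\mathscr R_\beta$ and takes its values in $\mathscr O_\alpha$, whether or not $LP=I$.

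\appendices
\section{Proof of Theorem~\ref{thm:exist}}

\begin{proof}
The empty selections serve for $r=0$. Given $\beta$ and $\alpha$ for some $r<n$, we add one element to each.

\emph{i)} Consider the vectors $b_j$ for $j\in\mathcal J$, and $A_{wq}b_j=A_qA_wb_j$ for $(w,j)\in\beta$, $q\in Q$. If all of them lay in $\mathscr R_\beta$, this subspace would contain $x_0$ and every $\IM B_q$, and it would be invariant under every $A_q$. The restriction of $\Sigma$ to it would have order $r$ and the same input-output map, contradicting minimality. So one of the vectors lies outside $\mathscr R_\beta$. Adding its index, $(\varepsilon,j)$ or $(wq,j)$, keeps $\beta$ nice and raises $\dim\mathscr R_\beta$ by one.

\emph{ii)} Consider the rows $c_i$ for $i\in\mathcal I$, and $c_iA_{qv}=c_iA_vA_q$ for $(v,i)\in\alpha$, $q\in Q$. If all of them vanished on $\mathscr O_\alpha$, this subspace would lie in every $\ker C_q$ and be invariant under every $A_q$. The LSS induced on $\mathbb{R}^n/\mathscr O_\alpha$ would have order $r$ and the same input-output map, again a contradiction. So one of the rows is nonzero on $\mathscr O_\alpha$. Adding its index, $(\varepsilon,i)$ or $(qv,i)$, keeps $\alpha$ nice and lowers $\dim\mathscr O_\alpha$ by one.
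\end{proof}

\end{document}
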